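# Matching Batch Accuracy for Aggregation Queries on Arbitrary Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

An aggregation query over a video or text stream can run an expensive model (an "oracle") on only a few records. The InQuest system of Russo et al. selects these records by stratified sampling. With $N$ oracle calls per segment, its mean squared error (MSE) is $O(1/N)$ on stationary streams. This guarantee does not cover streams that change, and it does not separate stratified from uniform sampling.

We present Docket, a one-pass algorithm for bounded statistics that needs no stationarity. Let $V/N$ be the error of the optimal stratified allocation chosen in hindsight. On every segment of known length, in every arrival order, Docket has MSE at most $V/N+O(K^{1/3}N^{-4/3})$ with $K$ strata. It buffers $N$ records for `SUM` and `COUNT`, and $2N$ records for `AVG` with a predicate. We prove that both buffer sizes are asymptotically necessary, find the best leading constant for every smaller buffer proportional to $N$, and determine the minimax excess error up to constant factors for every buffer size.

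## 1 Introduction

Many questions about unstructured streams are aggregations. For example, a traffic engineer may want an hourly answer to:

```sql
SELECT AVG(speed(frame)) FROM video
WHERE contains_truck(frame)
```

Both the statistic and the predicate require a large neural network. A cheap proxy model can sort the frames into strata, and the oracle budget can then be concentrated on the strata that contribute the most error.

ABae [11] does this for stored data. InQuest [15] does it for streams, using earlier segments to allocate the budget in the next one. Its main theorem assumes that stratum weights, predicate rates and standard deviations never change. With $N_1$ defensive and $N_2$ dynamic samples, it bounds the MSE in segment $t$, with high probability, by
$$O\Big(\frac1{N_1}+\frac{N_1}{N_2^2}+\frac1{N_2\sqrt{N_1}}+\frac1{N_2\sqrt{N_1t}}\Big).$$
This is at best $O(1/N)$, with an unspecified constant.

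Sharper results hold when any stratum can be sampled at any time. Carpentier and Munos [2] approach the optimal constant with pseudo-regret $\tilde O(K^{1/3}N^{-4/3})$. A stream is harder, because a record may be gone before its importance is known. Nguyen et al. [14] show that streaming samplers that are uniform within each stratum can lose a factor $\Omega(K)$ in variance, even when all values are visible.

We show that a stream can be queried as accurately as a stored dataset, and we determine the buffer this takes. Let $M$ be the buffer size. Put $d=1$ for `SUM`, `COUNT` and unfiltered `AVG`, and $d=2$ for `AVG` with a predicate. Our contributions are:

1. We give an algorithm whose MSE on every segment is at most $V/\min\{N,M/d\}$ plus a lower-order term. It respects the budget and the buffer on every run (Theorem 2).
2. We show that no algorithm has a better leading constant, for any fixed ratio $M/N$ (Theorem 3).
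3. We show that the minimax excess over $V/N$ has order $N^{-1}[(K/N)^{1/3}+(1-M/N)_+^3]$ for $d=1$, and $N^{-1}[(K/N)^{1/3}+(2-M/N)_+]$ for $d=2$ (Theorem 4).

## 2 Overview and Query Semantics

We describe the setting, give an example, and then define the target of a query.

### 2.1 Overview

**Target setting.** A segment is an arbitrary fixed sequence of $n$ records. An algorithm may call the oracle on the current record or on a buffered record, at most $N$ times in total. Before the next record or the end-of-segment marker arrives, it must cut its buffer to at most $M$ records. Discarded records are lost. InQuest's reservoirs correspond to $M=N$.

Only raw records count toward $M$. Our lower bounds allow unlimited other storage, while Docket stores $O(N+M+K)$ numbers.

**Proxies.** Record $i$ arrives with a stratum $k(i)\in\{1,\dots,K\}$. The stratum may depend on proxy scores, position and earlier segments, so InQuest's quantile strata are allowed. Nothing is assumed about proxy quality.

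### 2.2 Example

Suppose three strata of equal size arrive in turn. In the first two, about half the records match the predicate, with values $1/4$ and $3/4$ respectively. In the third, every record matches, and the values are either all $0$ or all $1$.

If they are $0$, the answer is about $1/4$. Miscounting matches in the first stratum then has almost no effect, so the whole budget belongs in the second. If they are $1$, the whole budget belongs in the first. Both strata have passed before the choice is known, so the optimal allocation requires keeping $N$ records from each.

### 2.3 Query Formalism

An oracle call on record $i$ reveals a predicate $O_i\in\{0,1\}$ and a statistic $f_i\in[0,1]$. The target is
$$\mu=\frac{\sum_iO_if_i}{\sum_iO_i},\qquad\text{where } p=\frac1n\sum_iO_i>0.$$
We call this a *ratio query* ($d=2$). If $O_i\equiv1$ is known, it is a *linear query* ($d=1$). Filtered `SUM` and `COUNT` are linear: absorb the predicate into $f_i$ and divide by $n$.

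## 3 Docket Description and Query Processing

We first explain the design and then give the algorithm. Table 1 lists the notation.

| Symbol | Description |
|---|---|
| $N,\ M,\ K$ | Oracle budget, buffer size, number of strata |
| $n_0,\ L$ | Known integers with $n_0\le n\le 2^{L-1}n_0$ |
| $B$ | Effective budget, $\min\{N,M/d\}$ |
| $\varepsilon$ | $\min\{1,(KL/B)^{1/3}\}$ |
| $w_k,\ p_k$ | Fraction of records in stratum $k$, and its predicate rate |
| $\mu_k,\ \sigma_k$ | Mean and standard deviation of its matching records |

*Table 1: Notation.*

### 3.1 Background and Algorithm Intuition

Suppose record $i$ is sampled with probability proportional to a score $s_i$, and that its value differs from a prediction by $r_i$. The variance is then governed by $(\sum s_i)(\sum r_i^2/s_i)$, which is at most $\frac14\big(\sum(s_i+r_i^2/s_i)\big)^2$. The last sum separates over strata, and online learning can minimize it in any arrival order. Docket trains one learner per stratum on a thin pilot sample spread through the segment.

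For a ratio query the right scores depend on the final answer. Docket therefore keeps a sample for every candidate answer. These samples share their random numbers, and their union turns out to be at most twice as large as one of them in expectation.

### 3.2 Docket Algorithm

**The sampler.** The core routine handles hidden vectors $z_i\in\mathbb R^d$ with $\|z_i\|_2\le1$ and a finite set $\Theta$ of unit vectors. After the segment it receives one $\theta\in\Theta$ and estimates $Z(\theta)=\frac1n\sum_i\theta^\top z_i$. It assumes $\varepsilon\le1/10$ and sets
$$m=K/\varepsilon^2=\varepsilon B/L,\qquad \lambda=(1-5\varepsilon)B.$$

The sampler evaluates the first $\lceil m\rceil$ records and answers exactly if there are no others. It makes no further use of these calls. We may therefore raise $n_0$ if necessary and assume $n_0\ge m$.

The *epoch* of record $i$ is the least $e\ge0$ with $i\le2^en_0$, and its pilot rate is $\rho_i=m/(2^en_0)$. A *cell* is a pair of a stratum and an epoch. Each cell has a state $(j,c,A)$, initially $(1,0,4I)$.

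> **Algorithm 1.** When record $i$ arrives, let $(j,c,A)$ be the state of its cell.
>
> 1. Set $c_i=c$, $\ s_i(\theta)=\sqrt{\theta^\top A\theta/j}$, and $D_i(\theta)=\varepsilon\max\{n_0,i\}+\sum_{l\le i}s_l(\theta)$.
> 2. Independently with probability $\rho_i$, call the oracle and replace the state by
> $$\Big(j+1,\ \frac{jc+z_i}{j+1},\ A+(z_i-c)(z_i-c)^\top\Big).$$
> 3. Draw an independent uniform $U_i\in[0,1]$. Keep exactly the records $l\le i$ with $U_l\le\max_{\theta\in\Theta}\lambda s_l(\theta)/D_i(\theta)$.
>
> At the end, given $\theta$, set $\pi_i=\min\{1,\lambda s_i(\theta)/D_n(\theta)\}$. Call the oracle on the records with $U_i\le\pi_i$ and return
> $$\hat Z(\theta)=\frac1n\sum_i\Big(\theta^\top c_i+\frac{\mathbf 1\{U_i\le\pi_i\}}{\pi_i}\,\theta^\top(z_i-c_i)\Big).$$

Each threshold in step 3 decreases with $i$, so a discarded record is never needed again.

**Linear queries.** Use $z_i=f_i$ and $\Theta=\{1\}$.

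**Ratio queries.** Use $z_i=(O_if_i,\ O_i(1-f_i))$ and $\theta_u=(1-u,-u)$, so that $\theta_u^\top z_i=O_i(f_i-u)$. Set aside $b=\lceil\varepsilon B\rceil$ calls and buffer slots for $b$ independent one-record uniform reservoirs. Run the sampler on the remaining resources, with $\Theta$ consisting of the normalized $\theta_u$ for $u\in\{0,1/b,\dots,1\}$. Extend $\hat Z$ to the $\theta_u$ by scaling.

At the end, let $H$ of the $b$ uniform records match. Let $\tilde\mu$ be their mean rounded to the grid, or $0$ if $H=0$. Return
$$\hat\mu=\tilde\mu+\hat Z(\theta_{\tilde\mu})/\tilde p,\qquad \tilde p=\frac{H+1}{b+1}.\tag{1}$$

**Hard limits.** Docket clips its answer to $[0,1]$. If the sampler is about to exceed its budget or buffer, Docket stops and returns $0$. If $\varepsilon>1/20$, Docket skips the sampler and returns $\tilde\mu$ with $b=\min\{N,M\}$.

## 4 Theoretical Analysis

We identify the benchmark, show that Docket's allocation approaches it, and then bound the query error. Full proofs are in Appendix A.

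### 4.1 Notation and Preliminaries

**Notation.** The letter $C$ denotes absolute constants. In upper bounds, expectations are over the algorithm's randomness only.

**Assumptions.** We assume a known range for the statistic, where [15] assumes sub-Gaussian tails. The sharp constant also needs rough bounds on the segment length. Count-based windows have $L=1$, and $L=65$ covers any length up to $2^{64}$. Proposition 1 shows that some such bound is necessary.

### 4.2 Optimal Allocation with Perfect Information

Let $\tau_k$ be the standard deviation of $O_i(f_i-\mu)$ in stratum $k$. Then
$$\tau_k^2=p_k\sigma_k^2+p_k(1-p_k)(\mu_k-\mu)^2.$$
Define
$$S=\sum_kw_k\tau_k,\qquad V=S^2/p^2.$$
With $a_kN$ independent draws from stratum $k$, the stratified ratio estimator has asymptotic variance $(p^2N)^{-1}\sum_kw_k^2\tau_k^2/a_k$. The Neyman allocation $a_k\propto w_k\tau_k$ minimizes this and gives $V/N$ [4].

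Proposition 2 of [15] has only the first term of $\tau_k^2$, because it treats the $p_k$ as known. The second term is the cost of estimating them. The two benchmarks agree for linear queries.

### 4.3 Docket's Allocation Approaches the Optimal Allocation

Let $\tau_k(\theta)$ be the standard deviation of $\theta^\top z_i$ in stratum $k$, and let $S(\theta)=\sum_kw_k\tau_k(\theta)$.

**Theorem 1.** *Let $\varepsilon\le1/10$, and run the sampler without enforcing its limits. For every segment and every $\theta\in\Theta$, the estimate $\hat Z(\theta)$ is unbiased and*
$$\operatorname{Var}\hat Z(\theta)\le\frac{S(\theta)^2+C\varepsilon}{B}.$$
*The probability of exceeding $N$ calls or $M$ buffered records is at most $C\varepsilon/B$.*

### 4.4 Docket Error Convergence

**Theorem 2 (main theorem).** *For all $N,M\ge1$ and every segment, Docket makes at most $N$ oracle calls, buffers at most $M$ records, and satisfies*
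$$\mathbb E(\hat\mu-\mu)^2\le\frac{V}{B}+\frac{C}{p^2B}\min\Big\{1,\Big(\frac{KL}{B}\Big)^{1/3}\Big\},\qquad B=\min\Big\{N,\frac Md\Big\}.$$
*In particular, if $n$ is known and $M\ge dN$, the MSE is at most $V/N+Cp^{-2}K^{1/3}N^{-4/3}$.*

The bound holds from the first segment on, and it is not conditional on any event. It needs no lower bound on an individual $w_k$, $p_k$ or $\sigma_k$.

When the answer is roughly predictable, as on a stable stream, a buffer of $N$ records also suffices for ratio queries.

**Corollary 1.** *Suppose $\mu_0$ and $\Delta\le1$ are given in advance and $|\mu-\mu_0|\le\Delta$. Then a ratio query can be answered with MSE at most $V/B+C(\varepsilon+\Delta)/(p^2B)$, where now $B=\min\{N,M\}$.*

### 4.5 Understanding Docket

**Recursive dependence.** In InQuest, the samples determine the allocation, which determines the next samples. Docket has no such loop. Its scores depend only on the pilot, whose rates are fixed in advance. Given the pilot, all inclusion decisions are independent.

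**The exponent $1/3$.** A pilot of $m$ records per epoch learns the scores at a cost of order $\sqrt{K/m}$, and it uses a fraction $mL/B$ of the budget. Balancing the two gives $\varepsilon$.

## 5 Optimality

We now compare Docket with all algorithms, including adaptive and biased ones. Full proofs are in Appendix B. We first show that the leading factor $N/B$ cannot be improved.

**Theorem 3.** *Fix $d\in\{1,2\}$, $\kappa>0$ and $0<\Gamma<\max\{1,d/\kappa\}$. There is $\eta>0$ such that, for all large $N$, the following holds for some known length $n$. Every algorithm with $M\le\kappa N$ has*
$$\mathbb E(\hat\mu-\mu)^2\ge(\Gamma V+\eta)/N$$
*on some segment with $d+1$ strata and $p\ge1/2$.*

Next, define the minimax excess error
$$\mathcal R_d=\sup_n\ \inf_{\text{algorithm}}\ \sup_{\text{segment}}\Big(\mathbb E(\hat\mu-\mu)^2-\frac VN\Big).$$
Here the algorithm knows $n$, and segments have at most $K$ strata and $p\ge1/3$.

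**Theorem 4.** *There is an absolute $c_0>0$ such that, for $3\le K\le c_0N$ and all $M\ge0$,*
$$\mathcal R_1\asymp\frac1N\Big[\Big(\frac KN\Big)^{1/3}+\Big(1-\frac MN\Big)_+^3\Big],\qquad
\mathcal R_2\asymp\frac1N\Big[\Big(\frac KN\Big)^{1/3}+\Big(2-\frac MN\Big)_+\Big],$$
*with absolute implied constants.*

An unlimited buffer is the batch setting. A buffer of $dN$ records therefore matches the batch setting in the leading constant and in the order of the remainder.

Finally, without any bound on the length, the required buffer grows with the number of strata.

**Proposition 1.** *Fix $K$ and $\kappa>0$. If the algorithm has no upper bound on $n$, the lower bound of Theorem 3 holds for linear queries with $K$ strata and every $0<\Gamma<K/\kappa$.*

## 6 Related Work

**Aggregation with proxies.** ABae [11] and InQuest [15] are the closest systems, and both prove $O(1/N)$ bounds. Active inference [18] corrects predictions by inverse-probability-weighted residuals, as our estimator does. Recent sequential versions include [16, 17], and [16] tunes query probabilities by online learning. To our knowledge, this line of work has no trade-off between buffer size and error.

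**Adaptive allocation.** Carpentier and Munos [2] established the rate $K^{1/3}N^{-4/3}$, up to a logarithm, for independent draws from freely accessible strata. Their result concerns a surrogate for the MSE. Theorem 2 attains this rate for the MSE itself, without the logarithm, in one pass over an arbitrary sequence. Our lower bound for this term adapts their mixture of balanced and rare Bernoulli strata.

Dai, Gradu and Harshaw [8] study adaptive Neyman allocation between two treatments for fixed outcome sequences. Our score update is a centered form of the follow-the-regularized-leader rule of Borsos, Krause and Levy [1]. Training it on a random subsequence is the idea of label-efficient prediction [3].

**Stream sampling.** Variance-optimal reservoirs [6] and streaming stratified sampling [14] see the weight or value of every record. The $\Omega(K)$ bound of [14] does not conflict with Theorem 2, since it concerns purely multiplicative guarantees for samples that are uniform within strata.

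Sharing random numbers across objectives is coordinated, or multi-objective, sampling [5, 7]. We bound the size of the union by a total sensitivity [12], using the standard Auerbach basis argument (see [9]). Our lower bounds use the van Trees inequality [10].

## 7 Conclusion

Neyman's allocation [13] can be matched on a stream without stationarity. What it requires is a buffer as large as the oracle budget for linear queries, and twice as large for filtered averages. Our results are theoretical: we have not optimized the absolute constants or evaluated Docket on data. The optimal dependence on $L$, and on $p$ for rare predicates, remains open.

## Appendix A: Proofs for Section 4

### A.1 Learning the scores

**Lemma 1.** *Let $y_1,\dots,y_h\in[-1,1]$ and $y_0=0$. Define*
$$r_j=y_j-\frac1j\sum_{l=0}^{j-1}y_l,\quad a_j=4+\sum_{l=1}^{j-1}r_l^2,\quad s_j=\sqrt{a_j/j},\quad \ell_j=s_j+\frac{r_j^2}{s_j}.$$
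*For any $v\in[-1,1]$, with $Q=\sum_{j=1}^h(y_j-v)^2$,*
$$\sum_{j=1}^h\ell_j\le2\sqrt{hQ}+14\sqrt h,\qquad \sum_{j=1}^h\ell_j^2\le72h^{3/2}.$$

*Proof.* We have $r_j^2\le4$, $4\le a_j\le4j$ and $a_{j+1}\le2a_j$. Put $\Phi_j=2\sqrt{ja_j}$. Expanding the square shows that
$$\ell_j-(\Phi_{j+1}-\Phi_j)=\sqrt{ja_j}\Big(\sqrt{1+r_j^2/a_j}-\sqrt{1+1/j}\Big)^2.$$
The right side is at most
$$\frac{\sqrt{ja_j}}4\Big(\frac{r_j^4}{a_j^2}+\frac1{j^2}\Big)\le\sqrt h\,\frac{r_j^2}{a_j^{3/2}}+\frac1{2j}.$$
Now $\sum r_j^2a_j^{-3/2}\le2^{3/2}\int_4^\infty a^{-3/2}da<3$ and $\sum1/(2j)\le\sqrt h$. Also $\Phi_1=4$ and $\Phi_{h+1}\le2\sqrt{ha_{h+1}}+4$. Hence
$$\sum\ell_j\le2\sqrt{ha_{h+1}}+4\sqrt h.$$

Let $R=\sum r_j^2$. The update formula for a sum of squared deviations gives
$$\sum_j\frac j{j+1}r_j^2=\min_c\sum_{l=0}^h(y_l-c)^2\le1+Q.$$
By Cauchy–Schwarz, $\sum r_j^2/(j+1)\le(\sum r_j^4)^{1/2}\le2\sqrt R$. So $R\le1+Q+2\sqrt R$, which gives $\sqrt R\le1+\sqrt{2+Q}$ and $\sqrt{a_{h+1}}\le\sqrt Q+5$. This proves the first claim.

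For the second, $\ell_j\le2+2\sqrt j\le4\sqrt h$, and $Q\le4h$ gives $\sum\ell_j\le18h$. ∎

Fix $\theta\in\Theta$. For every record $i$, whether or not it is in the pilot, write
$$s_i=s_i(\theta)\le2,\qquad r_i=\theta^\top(z_i-c_i),\qquad \ell_i=s_i+r_i^2/s_i,\qquad \Lambda=\frac1n\sum_i\ell_i.$$

**Lemma 2.** $\mathbb E\Lambda^2\le4S(\theta)^2+C\varepsilon$.

*Proof.* Let $\xi_i$ indicate that record $i$ is in the pilot. Suppose the nonempty cell $g$ has $n_g$ records, rate $\rho_g$ and $h_g$ pilot records. The doubling schedule gives
$$\rho_gn_g\le m,\qquad \frac1{\rho_g}\le\frac{2n}m,\qquad \sum_g\frac1{\rho_g}\le\frac{4Kn}m=4\varepsilon^2n.$$
Lemma 1 applies to the values $\theta^\top z_i$ of the pilot records in each cell.

Let $X=\frac1n\sum_i(1-\xi_i/\rho_i)\ell_i$. Since $\ell_i$ depends only on $\xi_1,\dots,\xi_{i-1}$, the summands are martingale differences. Thus
$$\mathbb EX^2\le\frac1{n^2}\mathbb E\sum_i\frac{\ell_i^2}{\rho_i}=\frac1{n^2}\mathbb E\sum_i\frac{\xi_i\ell_i^2}{\rho_i^2}\le\frac{72}{n^2}\sum_g\frac{\mathbb Eh_g^{3/2}}{\rho_g^2}.$$
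We have $\mathbb Eh_g^{3/2}\le(\mathbb Eh_g\,\mathbb Eh_g^2)^{1/2}\le\rho_gn_g\sqrt{2m}$. So $\mathbb EX^2\le C/\sqrt m\le C\varepsilon$.

For a cell in stratum $k$, apply Lemma 1 with $v$ equal to the stratum mean $v_k$ of $\theta^\top z_i$. With $t_k=\tau_k(\theta)+\varepsilon$,
$$2\sqrt{hQ}+14\sqrt h\le t_kh+Q/t_k+7\varepsilon h+7/\varepsilon.$$
Divide by $n\rho_g$ and sum over cells:
$$\Lambda-X\le P:=\frac1n\sum_i\frac{\xi_iF_i}{\rho_i}+28\varepsilon,\qquad F_i=t_{k(i)}+7\varepsilon+\frac{(\theta^\top z_i-v_{k(i)})^2}{t_{k(i)}}.$$
The $F_i$ are deterministic. Each is at most $C/\varepsilon$, and their average is at most $2S(\theta)+8\varepsilon\le3$. Hence $\mathbb EP\le2S(\theta)+36\varepsilon$ and $\operatorname{Var}P\le C/(\varepsilon m)\le C\varepsilon$.

Since $0\le\Lambda\le P+X$, we get $\mathbb E\Lambda^2\le(\mathbb EP)^2+2\operatorname{Var}P+2\mathbb EX^2$, which proves the lemma. ∎

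### A.2 Proof of Theorem 1

**Lemma 3.** *If $s_1,\dots,s_i$ are norms on $\mathbb R^d$ with sum $D$, then $\sum_l\sup_{\theta\ne0}s_l(\theta)/D(\theta)\le d$.*

*Proof.* Choose $e_1,\dots,e_d$ with $D(e_j)=1$ that maximize $|\det(e_1,\dots,e_d)|$. By Cramer's rule, any $\theta=\sum_j\alpha_je_j$ has $|\alpha_j|\le D(\theta)$. So $s_l(\theta)/D(\theta)\le\sum_js_l(e_j)$. Now sum over $l$. ∎

**Variance.** Condition on the pilot. The inclusions are independent with probabilities $\pi_i>0$, so $\hat Z(\theta)$ is unbiased. Put $x=D_n(\theta)/n$ and $\omega=\frac1n\sum r_i^2/s_i$, so that $x+\omega=\Lambda+\varepsilon$. The conditional variance is
$$\frac1{n^2}\sum_i\Big(\frac1{\pi_i}-1\Big)r_i^2\le\frac{x\omega}\lambda\le\frac{(\Lambda+\varepsilon)^2}{4\lambda}.\tag{2}$$
Taking expectations and applying Lemma 2 gives the variance bound.

**Calls.** By Bernstein's inequality, a sum of independent indicators with mean at most $\nu$ reaches $\nu+u$ with probability at most $\exp(-u^2/(2\nu+2u))$.

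The initial calls number at most $2\varepsilon B$. The number of pilot calls has mean at most $mL=\varepsilon B$. The number of final calls has conditional mean at most $\lambda$. Each of the last two exceeds its bound by $\varepsilon B$ with probability at most $e^{-\varepsilon^2B/2}$. Otherwise the total is at most $\lambda+5\varepsilon B\le N$.

**Buffer.** Condition on the pilot again. By Lemma 3, the expected number of records kept at any time is at most $d\lambda\le M-d\varepsilon B$.

A first overflow at time $i$ requires that record $i$ is kept and that at least $M$ earlier records are kept. These events are independent. Their probabilities are at most $2\lambda/(\varepsilon\max\{n_0,i\})$ and $e^{-\varepsilon^2B/2}$. Summing the first over $i$ gives at most $2\lambda L/\varepsilon\le2B^2$.

Since $\varepsilon\ge B^{-1/3}$, the total failure probability is at most $(2+2B^2)e^{-B^{1/3}/2}\le C\varepsilon/B$. ∎

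### A.3 Proof of Theorem 2

Put $\nu=(b+1)p$. Since $H$ is binomial with parameters $b$ and $p$,
$$\mathbb E\frac1{(H+1)\cdots(H+j)}\le\frac1{(b+1)\cdots(b+j)p^j}\le\nu^{-j},\qquad\text{so}\quad \mathbb E(H+1)^{-j}\le j!\,\nu^{-j}.\tag{3}$$
Given $H$, the matching draws are independent and uniform among the matching records. Allowing for rounding,
$$\mathbb E[(\tilde\mu-\mu)^2\mid H]\le\frac2{H+1},\qquad\text{so}\quad\mathbb E(\tilde\mu-\mu)^2\le\frac2\nu.\tag{4}$$
This settles the case $\varepsilon>1/20$.

Now let $\varepsilon\le1/20$. Clipping cannot increase the error, and stopping adds at most $C\varepsilon/B$ by Theorem 1. The linear case follows.

For ratio queries, reserving $b\le2\varepsilon B$ calls and slots changes $B$ and $\varepsilon$ by factors $1+O(\varepsilon)$. Since $\varepsilon^3B\ge1$, we have $b^{-2}\le\varepsilon/B$ and $b^{-1/2}\le\varepsilon$. If $\nu<1$, then $\varepsilon/(p^2B)\ge1$ and the claim is trivial. So assume $\nu\ge1$, and analyze (1) without clipping or stopping. Let $\gamma=p/\tilde p=\nu/(H+1)$.

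**Bias.** The uniform reservoirs are independent of the sampler, and $Z(\theta_u)=p(\mu-u)$. Given the reservoirs, the bias is therefore $(\tilde\mu-\mu)(1-\gamma)$. The binomial fourth moment gives $\mathbb E(H+1-\nu)^4\le C\nu^2$. By (3), (4) and Cauchy–Schwarz,
$$\mathbb E(\tilde\mu-\mu)^2(1-\gamma)^2\le2\,\mathbb E\frac{(H+1-\nu)^2}{(H+1)^3}\le\frac C{\nu^2}\le\frac{C\varepsilon}{p^2B}.$$

**Variance.** Since $\|\theta_u\|_2\le1$, Theorem 1 bounds the conditional variance by
$$\frac{\gamma^2\big(S(\theta_{\tilde\mu})^2+C\varepsilon\big)}{p^2B}.$$
For $u\in[0,1]$ we have $S(\theta_u)\le\sum_kw_k\sqrt{p_k}\le\sqrt p$. Similarly $|S(\theta_u)-S|\le\sqrt p\,|u-\mu|$. Hence $S(\theta_u)^2\le S^2+2p|u-\mu|$.

From $(H+1)^{-2}\le[(H+1)(H+2)]^{-1}+(H+1)^{-3}$ and (3), we get $\mathbb E\gamma^2\le1+6/\nu$. Also $\mathbb E\gamma^4\le24$. Therefore
$$\mathbb E\,\gamma^2S(\theta_{\tilde\mu})^2\le S^2+\frac{6p}\nu+2p\sqrt{48/\nu}\le S^2+C\varepsilon.$$
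Adding the squared bias and the variance proves the theorem. ∎

### A.4 Proof of Corollary 1

Project $\tilde\mu$ and the grid onto $[\mu_0-\Delta,\mu_0+\Delta]\cap[0,1]$. This preserves (4), and $\Theta$ now has diameter $O(\Delta)$.

Replace each $s_i(\theta)$ by $\max_{\theta'\in\Theta}s_i(\theta')$. The scores no longer depend on $\theta$, so the expected buffer size is at most $\lambda$. Each $s_i$ is 2-Lipschitz, so each $\ell_i$ grows by at most $C\Delta$. The rest of A.2 and A.3 is unchanged. ∎

## Appendix B: Proofs for Section 5

### B.1 Noisy blocks

We average over random segments, so that some fixed segment is at least as bad as the average. We may assume that estimates lie in $[0,1]$ and that no record is evaluated twice.

Fix $0<\zeta\le1/4$. A *noisy block* is a set of records with hidden bits that are independent Bernoulli$(\vartheta)$ given $\vartheta$. The parameter has density
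$$q(\vartheta)=\zeta^{-1}\cos^2\!\big(\pi(\vartheta-\tfrac12)/(2\zeta)\big)\quad\text{on }[\tfrac12-\zeta,\tfrac12+\zeta].$$
The block is independent of $\Xi$, which denotes the rest of the segment together with the algorithm's coins.

**Lemma 4.** *Let $T$ be the number of calls to a noisy block. Let $\psi$ be a function that may depend on $\Xi$, with $\psi$ and $\psi'$ continuous and uniformly bounded. Every bounded estimate $\hat\psi$ satisfies*
$$\mathbb E(\hat\psi-\psi(\vartheta))^2\ge\frac{(1/4-\zeta^2)\,(\mathbb E\psi'(\vartheta))^2}{\mathbb ET+3\zeta^{-2}}.$$

*Proof.* Given $\Xi$, a possible transcript with $H$ ones among $T$ bits has probability $\vartheta^H(1-\vartheta)^{T-H}$. Put
$$G=\frac{H-\vartheta T}{\vartheta(1-\vartheta)}+\frac{q'(\vartheta)}{q(\vartheta)}.$$
Integration by parts gives $\mathbb E[(\hat\psi-\psi)G]=\mathbb E\psi'$. Given $\vartheta$, the stopped martingale $H-\vartheta T$ has mean zero and variance $\vartheta(1-\vartheta)\mathbb E[T\mid\vartheta]$. So $\mathbb EG^2\le\mathbb ET/(1/4-\zeta^2)+\pi^2/\zeta^2$. Apply Cauchy–Schwarz. ∎

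In our constructions the answer is $\psi(Y)$, where $Y$ is the block's fraction of ones and $|\psi'|\le C$. Replacing $\vartheta$ by $Y$ changes the MSE by at most $C$ over the square root of the block size, for every algorithm. We take $n$ suitably divisible, and large enough that all such changes total at most $N^{-2}$.

Unless stated otherwise, $\zeta=N^{-1/3}$. If $\mathbb ET\le tN$, Lemma 4 then gives
$$N\cdot\mathrm{MSE}\ge\frac{(1/4-\zeta^2)(\mathbb E\psi')^2}{t+3\zeta}-\frac1N.\tag{5}$$

### B.2 Proof of Theorem 3

Fix a small $\delta=1/\text{integer}\le1/4$ and a large integer $J$. For $j\le J$, *phase* $j$ occupies a fraction $\alpha_j=\delta^{J-j+1}$ of the segment. It consists of $d$ equal noisy blocks, one in each of the strata $1,\dots,d$. *Scenario* $j$ presents phases $1,\dots,j$ and then a constant tail in stratum $d+1$.

- For $d=1$, the bits are the values $f_i$, and the tail has value $0$.
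- For $d=2$, the bits are the predicates, and strata 1 and 2 have values $0$ and $1$. Every tail record matches and has a value $v\in\{0,1\}$ chosen below.

The phases have total weight $W\le\alpha_j/(1-\delta)\le2\delta$. For $d=1$ we have $S\le W/2$. For $d=2$ we have $S\le\frac W2\cdot\frac\mu2+\frac W2\cdot\frac{1-\mu}2=W/4$. Since $p\ge1-2\delta$, in both cases
$$V\le\bar V_j:=\frac{\alpha_j^2}{4d^2(1-2\delta)^4}.$$

In scenario $J$, there is a phase $j$ during which the algorithm makes at most $N/J$ calls in expectation. Scenario $j$ is identical through the end of that phase, when at most $M$ records are buffered. So some block of phase $j$ satisfies $\mathbb ET\le tN$ for either tail, where
$$t=\min\{1,(\kappa+1/J)/d\}.$$

For $d=2$, choose $v$ opposite to the value of this block. Then $|\mu-v|=a/(a+a')$, where $a$ and $a'$ are the fractions of records that match with value $1-v$ and $v$. The derivative in $a$ is $a'/(a+a')^2\ge1-2\delta$. Thus, for either $d$, $\psi'$ has constant sign and $|\psi'|\ge(1-2\delta)\alpha_j/d$. By (5),
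$$N\cdot\mathrm{MSE}\ge(1-2\delta)^6\,\bar V_j/t-o(1).$$
Choose $\delta$ and $J$ so that $\Gamma'=(1-2\delta)^6/t$ exceeds $\Gamma$, and take $\eta=(\Gamma'-\Gamma)\bar V_1/2$. ∎

### B.3 Proof of Theorem 4

Write $\varepsilon=(K/N)^{1/3}$. Taking $c_0$ small makes $\varepsilon$ small and $N$ large.

**Upper bounds.** If $M<N/2$, choose $N$ independent uniform positions in advance and evaluate them on arrival. By (4) the MSE is $O(1/N)$, which suffices. If $M\ge N/2$, Theorem 2 covers $d=2$. It also covers $d=1$ with $M\ge N$.

The remaining case is $d=1$ with $M=(1-\delta)N$ and $0<\delta\le1/2$. Run the sampler with $B=N$ and $n_0=n$. Put
$$x_i=D_i/n\le3,\qquad\phi(x)=\min\{1,\,1-\delta+x/3\}.$$
In step 3, and in the final probabilities, replace $\lambda s_l/D_i$ by $\lambda s_l\phi(x_i)/(nx_i)$.

The function $\phi(x)/x$ is decreasing and at least $1/3$ on $(0,3]$. So a record with $U_l\le\lambda s_l/(3n)$ is certain to be selected. Evaluate such records on arrival and do not store them. Given the pilot, the expected buffer size is at most
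$$\lambda\big(\phi(x_i)-x_i/3\big)\le(1-\delta)\lambda\le M-\varepsilon N.$$
The expected number of selected records is still at most $\lambda$. The failure bounds of A.2 therefore apply.

The variance bound in (2) becomes $x\omega/(\lambda\phi(x))$. Let $y=(x+\omega)/2$, so that $x\omega=y^2-(y-x)^2$. If $x\ge3\delta$, then $\phi(x)=1$. Otherwise $1/\phi(x)\le1+2\delta$, and
$$2\delta x\omega\le18\delta^3+12\delta^2|y-x|\le36\delta^3+(y-x)^2.$$
In both cases $x\omega/\phi(x)\le y^2+36\delta^3$. Lemma 2 now gives MSE at most $(V+C\varepsilon+C\delta^3)/N$.

**Lower bound: the strata term.** Let every record match, so that the construction serves both values of $d$. Half of the segment is one stratum, a noisy block with $\zeta=N^{-1/4}$. The other $K'=K-1$ strata each have weight $w=1/(2K')$. Their values are Bernoulli$(\vartheta_k)$, where independently $\vartheta_k=u:=32\varepsilon^2$ with probability $\beta=2^{-15}$, and $\vartheta_k=0$ otherwise. Let $T_k$ count the calls to small stratum $k$.

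The likelihood factorizes over strata, so the parameters are independent given the transcript and coins $\mathcal T$. The MSE is thus at least the sum of their expected posterior variances times the squared weights, less $N^{-2}$. By Lemma 4 and $1/x\ge2-x$, the large stratum contributes at least
$$\frac14\cdot\frac{1/4-N^{-1/2}}{N-\sum_k\mathbb ET_k+3\sqrt N}\ge\frac1{16N}+\frac{\sum_k\mathbb ET_k}{16N^2}-N^{-3/2}.$$

With probability at least $1/2$, no call to small stratum $k$ returns a one. On this event, either $T_k\ge1/(2u)$, or the posterior odds $\beta(1-u)^{T_k}/(1-\beta)$ lie in $[\beta/2,1]$. In the second case the posterior variance is at least $u^2\beta/8$. Using $K/2\le K'\le K=\varepsilon^3N$,
$$\sum_k\mathbb E\Big[w^2\operatorname{Var}(\vartheta_k\mid\mathcal T)+\frac{T_k}{16N^2}\Big]\ge\frac1{64}\min\Big\{\frac{u^2\beta}{K'},\frac{K'}{uN^2}\Big\}\ge\frac{2^{-12}\varepsilon}N.$$

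Let $S'\le1/4$ be the small strata's contribution to $S$. Then $V\le(1/4+S')^2\le1/16+S'$, and $\mathbb ES'\le\beta\sqrt u/2\le2^{-13}\varepsilon$. Since $\varepsilon\ge N^{-1/3}$ and $N$ is large,
$$N\mathcal R_d\ge2^{-13}\varepsilon-2N^{-1/2}\ge2^{-14}\varepsilon.\tag{6}$$

**Lower bound: the buffer term for $d=1$.** Return to $\zeta=N^{-1/3}$, and suppose $\delta=1-M/N>0$. Begin with a noisy block of weight $w=\delta/8$ in stratum 1. There are two cases.

- The algorithm makes at most $\delta N/2$ calls in expectation during this block. Fill the rest of the segment with zeros in stratum 2. Then $V\le w^2/4$, and (5) with $t=1-\delta/2$ gives $N\cdot\mathrm{MSE}\ge(w^2/4)(1+\delta/2)-C\zeta$.
- It makes more. Fill the rest with a second noisy block in stratum 2. Then $V\le1/4$, and (5) for the second block with $t=1-4w$ gives $N\cdot\mathrm{MSE}\ge(1-2w)(1+4w)/4-C\zeta\ge(1+w)/4-C\zeta$.

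In both cases,
$$N\mathcal R_1\ge\delta^3/512-C\zeta.\tag{7}$$

**Lower bound: the buffer term for $d=2$.** Suppose $\delta=2-M/N>0$. Use the example of Section 2.2, with the predicates in the first two strata forming noisy blocks. Then $p\ge1/3$.

When the third stratum begins, let $A_j$ be the expected number of calls already made to block $j$, and let $M_j$ be the expected number of its records in the buffer. For either continuation,
$$\mathbb ET_j\le\min\{A_j+M_j,\ N-A_{3-j}\},\qquad j=1,2.$$
These four bounds sum to at most $2N+M$. So one block has $\mathbb ET_j\le(1-\delta/4)N$ for either continuation. By the symmetry $f\mapsto1-f$, assume it is block 2, and give the third stratum the value $0$.

If $Y_1,Y_2$ are the match rates of the two blocks, then
$$\mu=\frac{Y_1+3Y_2}{4(1+Y_1+Y_2)},\qquad V\le\frac{(|1/4-\mu|+|3/4-\mu|)^2}{4(1+Y_1+Y_2)^2}.$$
At $Y_1=Y_2=1/2$, we have $\partial\mu/\partial Y_2=1/4$, and the bound on $V$ equals $1/64$. Both expressions are Lipschitz. Hence $\mathbb E\psi'=1/4+O(\zeta)$ and $\mathbb EV\le1/64+C\zeta$. By (5),
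$$N\mathcal R_2\ge\delta/256-C\zeta.\tag{8}$$

Since $\zeta\le\varepsilon$, a fixed convex combination of (6) with (7) or (8) proves the lower bounds. ∎

### B.4 Proof of Proposition 1

Use $N^2$ phases, each $1/\delta$ times as long as the one before. Each phase is divided equally among the $K$ strata. One of its $K$ parts, chosen uniformly and independently, is a noisy block. The other parts are zero.

During some phase, the algorithm makes at most $1/N$ calls in expectation. End the segment after that phase. The event that no call is made during it has probability at least $1-1/N$. Neither this event nor the buffer on this event depends on which part is noisy. So the last noisy block has $\mathbb ET\le1+M/K$.

The last phase has weight at least $1-\delta$. Hence $\psi'\ge(1-\delta)/K$ and $S\le1/(2K)+\sqrt\delta$. Apply (5) conditionally on the choice of part, and then Jensen's inequality:
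$$N\cdot\mathrm{MSE}\ge\frac{(1-\delta)^2}{4K\kappa}-o(1).$$
As $\delta\to0$, the ratio of the main term to $(1/(2K)+\sqrt\delta)^2$ tends to $K/\kappa$. A small fixed $\delta$ proves the claim. ∎
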